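# Sustained Oscillations in Iterative Robust Kernel Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative robust kernel principal component analysis (rKPCA) of Huang and Yeh weights each Hebbian update by a function of a residual computed from the current iterate. We determine how much of this feedback the iteration can bear. For Gaussian kernel data with distinct variances $\lambda_1>\lambda_2>\cdots$, at least two components and weight $e^{-\beta z}$, the threshold is $\beta\lambda_2=1$. Below it the true principal directions are locally stable. Above it the algorithm converges to an orthonormal solution with probability zero. The threshold extends to general smooth weights.

We then describe what replaces convergence for the exponential weight. Just above the threshold, the first two directions approach a stable oscillation whose amplitude we compute. With two components, $1<\beta\lambda_2<3$ and $\lambda_1$ close to $\lambda_2$, they rotate forever, through an angle proportional to $\log t$. Both behaviors occur with positive probability, even from the exact solution, and with probability tending to one as the initial learning rate decreases. The attracting cycles persist for bounded data and contradict the published convergence theorem. The mean and the spanned subspace still converge whenever the iterates stay in a compact subset of an explicit domain.

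*Keywords:* Kernel principal component analysis, robust estimation, iterative update, Hopf bifurcation, stochastic approximation.

## 1. Introduction

Kernel principal component analysis (KPCA) [1] extracts nonlinear features by diagonalizing a covariance matrix of kernel data. For long data streams, the diagonalization can be replaced by Sanger's generalized Hebbian algorithm [2, 3]. For contaminated data, the covariance can be replaced by a weighted one in which observations with large residuals count less [4, 5, 6]. Huang and Yeh [7] combined the two ideas. Their Theorem 2 asserts that the resulting iterative rKPCA converges almost surely to the leading eigenvectors of the weighted covariance, and this guarantee is still quoted [8]. They leave the tuning of the weight function open.

The combination has a feature that neither ingredient has alone. Sanger's rule lets its columns lose orthogonality on the way to a solution. The residual in [7] reacts to this loss at first order, so the weights change, and they in turn move the columns. The analysis in [7] treats the weighted covariance as a constant and does not see this loop. We ask how strong the weighting can be before the loop takes over, and what the algorithm does afterwards.

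For Gaussian kernel data, each pair of estimated directions behaves near the solution as an oscillator, and the weighting subtracts from its damping. With the weight $e^{-\beta z}$, the damping of the leading pair vanishes at $\beta\lambda_2=1$. This value does not depend on the dimension, the eigenvalue gaps or the number $l\ge2$ of components. Thus the method fails on clean data, and it fails because the signal is strong. Beyond the threshold we establish two kinds of perpetual motion, a small oscillation and a full rotation. We also show that, for some spectra, no value of $\beta$ both avoids this failure and resists a small fraction of outliers.

Section 2 recalls the algorithm and earlier stability results. Section 3 states our theorems, and Section 4 evaluates them in four examples. Section 5 concludes. All proofs are in the appendix.

## 2. Related Previous Work

### 2.1. Iterative Robust Kernel Principal Component Analysis

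Fix kernel basis points $u_1,\dots,u_d$. An observation $x_t$ gives the kernel datum $h_t=[K(x_t,u_1),\dots,K(x_t,u_d)]^\top$. We assume that the $h_t$ are iid with law $G$. The state $Z=(\mu,\Gamma)$ consists of a center $\mu\in\mathbb R^d$ and a matrix $\Gamma=[\gamma_1,\dots,\gamma_l]\in\mathbb R^{d\times l}$, where $2\le l\le d$. With $v=h-\mu$, the residual is

$$z=\tfrac12\left(\|v\|^2-\|\Gamma^\top v\|^2\right).\tag{1}$$

Given a loss $\Psi$ and its derivative $w$, the updates of [7] are

$$\begin{aligned}\mu_{t+1}&=\mu_t+\eta_t w(z_t)\,v_t,\\ \Gamma_{t+1}&=\Gamma_t+\eta_t w(z_t)\left\{v_tv_t^\top\Gamma_t-\Gamma_t\,\mathcal{UT}(\Gamma_t^\top v_tv_t^\top\Gamma_t)\right\},\end{aligned}\tag{2}$$

where $\mathcal{UT}$ keeps the upper triangle, including the diagonal. (Algorithm 1 of [7] prints $\Psi$ for the weight. Its gradient formulas and proofs use the derivative, as we do.) The two robust weights in [7] are

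$$w_1(z)=e^{-\beta z},\qquad w_2(z)=\frac1{1+e^{\beta(z-\xi)}},\qquad\beta>0.$$

We take $\eta_t=1/(t+t_0)$. The rate in [7] has $t_0=0$, and a large $t_0$ describes a run that continues from an initial batch.

Equation (2) of [7] also writes the residual as a squared distance to $\operatorname{Im}\Gamma$. That expression is proportional to (1) on orthonormal matrices, but not in general. Our results concern the defining formula (1), used without reorthonormalization.

### 2.2. Stability of Hebbian Updating

Residual weights in online PCA go back to Xu and Yuille [4]. Higuchi and Eguchi [5] study batch and online algorithms for a general loss, including their asymptotic stability, and [6] treats the batch kernel problem. Unweighted Hebbian flows have a convergence theory that starts with [2, 9] and now includes global results [10, 11, 12]. In those results the matrix being diagonalized is fixed. The recent robust method of [8] reorthonormalizes at every step and so differs from (2).

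The closest precedent that we know for our conclusions is Leen's bifurcation analysis [13]. He found limit cycles in PCA networks with separately learned recurrent lateral connections. Algorithm (2) has no such variables, and its oscillations come from the robust weights.

## 3. Oscillations of Iterative Robust KPCA

### 3.1. Formulation of the Feedback

Averaging (2) gives the differential equation $\dot Z=F(Z)$, namely

$$\dot\mu=\mathrm E_G[w(z)v],\qquad \dot\Gamma=S\Gamma-\Gamma\,\mathcal{UT}(\Gamma^\top S\Gamma),\qquad S=\mathrm E_G[w(z)vv^\top].\tag{3}$$

Its time $\tau$ corresponds to $\sum_{k<t}\eta_k\sim\log t$. The matrix $S$ depends on $Z$.

Throughout, $w$ is positive and $C^2$ on $\mathbb R$, with $|w|+|w'|+|w''|\le C(1+e^{-Cz})$ for some $C>0$. Both $w_1$ and $w_2$ qualify. We also assume $\mathrm E_Ge^{c\|h\|^2}<\infty$ for some $c>0$. Near a state with orthonormal $\Gamma$ we have $z\ge-\epsilon\|v\|^2$ with $\epsilon$ small. Hence $F$ is $C^2$ there, and the random increment in (2) has locally bounded fourth moments.

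Suppose that $G$ is invariant under reflection of each coordinate about a point $m$. Then

$$Z^*=(m,[e_1,\dots,e_l])$$

is an equilibrium, where the $e_i$ are the coordinate vectors. With $v$ and $z$ evaluated at $Z^*$, put

$$\kappa=\mathrm E\,w(z),\quad \sigma_i=\mathrm E[w(z)v_i^2],\quad c_i=-\mathrm E[w'(z)v_i^2],\quad c_{ij}=-\mathrm E[w'(z)v_i^2v_j^2].$$

**Property 1.** *Write $\Gamma=[e_1,\dots,e_l]+\Delta$. The Jacobian of (3) at $Z^*$ is block diagonal. For $i\le l<k$, the coordinates $\mu_i,\ \mu_k,\ \Delta_{ii},\ \Delta_{ki}$ have the scalar blocks*

$$-\kappa,\qquad c_k-\kappa,\qquad-2\sigma_i,\qquad\sigma_k-\sigma_i+c_{ki},\tag{4}$$

*respectively. For $i<j\le l$, the pair $(\Delta_{ji},\Delta_{ij})$ has the block*

$$J_{ij}=\begin{pmatrix}\sigma_j-\sigma_i+c_{ij}&c_{ij}\\-\sigma_j&-\sigma_j\end{pmatrix},\qquad \operatorname{tr}J_{ij}=c_{ij}-\sigma_i,\quad\det J_{ij}=\sigma_j(\sigma_i-\sigma_j).\tag{5}$$

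So $J_{ij}$ describes an oscillator with stiffness $\sigma_j(\sigma_i-\sigma_j)$ and damping $\sigma_i-c_{ij}$. Freezing $S$, as in equation (28) of [7], drops the term $c_{ij}$.

### 3.2. The Stability Threshold

Unless another law is named, we now let

$$G=N(m,\Sigma),\qquad\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad\lambda_1>\dots>\lambda_d>0.$$

Since (2) is equivariant under rotations, taking $\Sigma$ diagonal loses nothing. Define

$$b=-\frac{\mathrm E\,w'(z^*)}{\mathrm E\,w(z^*)},\qquad z^*=\frac12\sum_{k>l}(h_k-m_k)^2.$$

For $w_1$ we have $b=\beta$.

We say that the algorithm is *captured* by a set from a given start if the following event has positive probability for every $t_0\ge0$, and probability tending to one as $t_0\to\infty$: the set of limit points of $Z_t$ is exactly that set. Capture by a pair of sets means that the limit set is one of the two.

**Theorem 1 (Stability Threshold).**

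*(a) If $b\lambda_2<1$, then $Z^*$ is exponentially stable for (3), and the algorithm is captured by $\{Z^*\}$ from every start sufficiently near $Z^*$.*

*(b) If $b\lambda_2>1$, then for every start and every $t_0\ge0$, the probability that $(\mu_t,\Gamma_t)$ converges to a limit whose matrix has orthonormal columns is zero.*

### 3.3. Asymptotic Behavior beyond the Threshold

In this subsection $w=w_1$ and $\kappa_0=\prod_{k>l}(1+\beta\lambda_k)^{-1/2}$. Let $\theta$ be the polar angle of $\gamma_1$ in the $(e_1,e_2)$ plane, followed continuously.

**Theorem 2 (Oscillation).** *At $\beta=1/\lambda_2$, equation (3) has a supercritical Hopf bifurcation. For all $\beta>1/\lambda_2$ close enough to this value, there is an attracting periodic orbit that captures the algorithm from every start in a neighborhood of $Z^*$. On this orbit $\mu=m$, $\gamma_j=e_j$ for $j\ge3$, and $\gamma_1,\gamma_2$ span the $(e_1,e_2)$ plane. As $\beta\downarrow1/\lambda_2$,*

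$$\max\theta^2\sim\frac{4\lambda_1\lambda_2}{(\lambda_1-\lambda_2)(2\lambda_1+3\lambda_2)}\,(\beta\lambda_2-1),\tag{6}$$

*and the angular frequency in the time $\tau$ is asymptotic to $\kappa_0\sqrt{\lambda_2(\lambda_1-\lambda_2)}$.*

When the first two variances are close, we can follow the motion far from the threshold and far from $Z^*$.

**Theorem 3 (Rotation).** *Let $l=2$ and $1<\beta\lambda_2<3$. There is $\delta_0>0$, depending only on $\beta\lambda_2$, such that the following holds when $\lambda_2<\lambda_1<(1+\delta_0)\lambda_2$.*

*Equation (3) has two attracting periodic orbits $O_\pm$, on which $\mu=m$, $\operatorname{Im}\Gamma=\operatorname{span}(e_1,e_2)$ and $\|\gamma_1\|=1$. This pair captures the algorithm from every start in a neighborhood of $Z^*$. There is $\omega>0$ such that, almost surely on the event of capture by $O_\pm$,*

$$\theta_t/\log t\longrightarrow\pm\omega.$$

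*From the start $Z^*$ the two signs are equally likely. As $\lambda_1\downarrow\lambda_2$, uniformly on $O_\pm$,*

$$\omega\to\frac{\kappa_0\sqrt{2(\beta\lambda_2-1)}}{\beta(\beta\lambda_2+1)},\qquad\|\gamma_2\|^2\to\frac1{\beta\lambda_2},\qquad\cos^2\angle(\gamma_1,\gamma_2)\to\frac{\beta\lambda_2-1}{2\beta\lambda_2}.\tag{7}$$

The motion of the columns does not prevent their span from converging. Put

$$A=I+(\beta\Sigma)^{-1},\qquad\Omega=\{(\mu,\Gamma):\operatorname{rank}\Gamma=l,\ A-\Gamma\Gamma^\top\succ0\}.$$

The matrix inequality is the condition under which the Gaussian integrals in (3) converge for every $\mu$.

**Theorem 4 (Convergence of the Subspace).** *Let $\beta>0$ be arbitrary. Almost surely on the event that $Z_t$ eventually stays in some compact subset of $\Omega$, we have $\mu_t\to m$, and $\operatorname{Im}\Gamma_t$ converges to the span of $l$ eigenvectors of $\Sigma$.*

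### 3.4. Consequences for Bounded Data and for Tuning

The proof in [7] assumes bounded inputs. Our counterexamples survive this restriction.

**Corollary 1.** *Fix parameters as in Theorem 2 or 3, and condition $G$ on the cube $\max_i|h_i-m_i|\le L$. If $L$ is large enough, the algorithm converges to $Z^*$ with probability zero. It is captured by a nonconstant periodic orbit from a nonempty open set of starts.*

These data arise from the linear kernel with $u_i=e_i$. For large $L$, the leading weighted eigenvalues at $Z^*$ are simple. Thus Theorem 2 of [7] is false as stated.

One could restore stability by lowering $\beta$, but this has a price.

**Corollary 2.** *Let $w=w_1$ and $d>l$, and let $0<\varepsilon<1$ satisfy*

$$\frac{\varepsilon}{1-\varepsilon}\ge\frac{\mathrm e}{2}\,\frac{\lambda_l}{\lambda_2}.$$

*For any $\beta>0$, replace a fraction $\varepsilon$ of the Gaussian law by equal point masses at $m\pm\sqrt{2/\beta}\,e_d$. Then $Z^*$ is still an equilibrium, but the algorithm converges to it with probability zero.*

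The calculation behind Property 1 also gives two local remedies.

- If (1) is replaced by half the squared distance to $\operatorname{Im}\Gamma$, the terms $c_{ij}$ disappear from (5).
- If the strictly upper entries of $\mathcal{UT}$ are doubled, as in the rule of Oja and Karhunen [9], the eigenvalues of $J_{ij}$ become $\sigma_j-\sigma_i$ and $-\sigma_i-\sigma_j$.

Either change makes $Z^*$ locally stable for Gaussian data, whatever the value of $b$.

## 4. Examples

These examples evaluate the formulas above and involve no simulation.

**Example 1 (Logistic weight)** For $w_2$ we have $b=\beta\,\mathrm E[w_2(1-w_2)]/\mathrm E\,w_2>0$. This number does not involve $\lambda_1,\dots,\lambda_l$. With the tuning and the residual variances fixed, a sufficiently strong two-dimensional signal therefore always puts the algorithm in case (b) of Theorem 1.

**Example 2 (Slow oscillation)** Let $d=l=2$ and $(\lambda_1,\lambda_2)=(2,1)$. For $w_1$ with $\beta$ slightly above $1$, the amplitude of $\theta$ is about $\sqrt{8(\beta-1)/7}$. One cycle lasts while the sample size is multiplied by about $e^{2\pi}\approx535$. A run of moderate length can therefore appear to have converged.

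**Example 3 (Rotating directions)** Let $d=l=2$, $\lambda_2=1$ and $\beta=2$, and let $\lambda_1$ be slightly above $1$. On $O_\pm$, the second column has length about $1/\sqrt2$, and the lines spanned by the columns meet at about $60^\circ$. The pair turns by about $(\sqrt2/6)\log t$ radians.

**Example 4 (No safe tuning)** Let $l=3$, $\Sigma=\operatorname{diag}(200,100,1,0.01)$ and $\varepsilon=0.014$. By Corollary 2, every choice of $\beta$ fails for some contamination of size $1.4\%$. With $\beta=1$, all scalar blocks (4) are negative wherever the symmetric pair of outliers is placed on the fourth axis. So that weight is strong enough to protect the subspace locally, and it fails only through (5).

## 5. Conclusion

For Gaussian kernel data, the weights of iterative rKPCA act as negative damping on the estimated directions, and local stability is lost at $b\lambda_2=1$. In the parameter ranges of Theorems 2 and 3, the algorithm can find the correct subspace while its directions inside that subspace never settle. Starting from the exact solution with a small learning rate makes this outcome nearly certain.

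Several cases are left open. We have not classified the attractors when both the eigenvalue gap and $\beta\lambda_2-1$ are large, and we do not claim global convergence below the threshold. Theorem 4 is conditional on compactness and does not identify the limiting subspace as the leading one. That identification is made in the settings of Theorems 1(a), 2 and 3.

## 6. Appendix: Proofs

### 6.1. Tools from Stochastic Approximation

Write (2) as $Z_{t+1}=Z_t+\eta_t(F(Z_t)+\xi_t)$, where $\xi_t$ has conditional mean zero. Let $U$ be an open set on which $F$ is $C^1$. Assume that on each compact subset of $U$ the conditional $p$th moments of $\xi_t$ are bounded for some $p\in(1,2]$.

A *trapping region* is a compact set $T\subset U$ that the flow $\phi_\tau$ maps into its interior for every $\tau>0$.

**Lemma 1.**

*(a) Almost surely on the event that $Z_t$ eventually stays in a compact subset of $U$, its interpolated path asymptotically follows (3) on time windows of any fixed length. Its limit set $\mathcal L$ is compact, connected and invariant, and has two further properties.*

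- *If $\mathcal L$ meets the basin of an attractor, it lies in that attractor.*
- *Let $\Lambda\subset\mathcal L$ be compact and invariant. Suppose a continuous function takes finitely many values on $\Lambda$ and strictly decreases along all other orbits in $\mathcal L$. Then $\mathcal L=\Lambda$.*

*(b) Let $Z_1$ be interior to a trapping region $T$. The probability that $Z_t\in T$ for all $t$ tends to one as $t_0\to\infty$. If $\mu_1$ is in the support of $G$, this probability is positive for every $t_0\ge0$.*

*(c) Let $\bar Z$ be an equilibrium whose Jacobian has an eigenvalue with positive real part. Near $\bar Z$, suppose that $F$ is $C^2$, that the noise has bounded conditional fourth moments, and that its unstable spectral component has conditional second moment bounded below by a positive constant. Then $\Pr(Z_t\to\bar Z)=0$.*

*Proof.* For compact $K\subset U$, the Burkholder inequality gives

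$$\mathrm E\sup_n\Big\|\sum_{t\le n}\eta_t\xi_t\mathbf 1_{Z_t\in K}\Big\|^p\le C\sum_t\eta_t^p<\infty,\tag{8}$$

so this martingale converges almost surely. Part (a) then follows from Proposition 4.1, Theorem 5.7, Corollary 5.4 and Proposition 6.4 of [14].

For (b), the set $T'=\phi_{[0,1]}(Z_1)\cup\phi_1(T)$ is a compact subset of the interior of $T$. It contains the forward orbit of $Z_1$, and it contains every orbit from $T$ after time one. As $t_0\to\infty$, the supremum in (8) with $K=T$ tends to zero in probability. When this supremum and $\eta_1$ are small, Gronwall's inequality on successive overlapping windows of length two keeps the path close to $T'$, up to and including any first exit from $T$. Hence there is no exit. This estimate is uniform over starts in a compact subset of the interior of $T$.

For fixed $t_0$ and any $n$, the data $h_1=\dots=h_n=\mu_1$ leave the state unchanged. By continuity, the first $n$ steps stay near $Z_1$ with positive probability. Take $n$ large and apply the preceding estimate with $t_0+n$.

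Part (c) is a special case of Theorem 2.2.4 of [15], which corrects a theorem of Brandière and Duflo. Besides our hypotheses, it requires

$$\sum_{t>n}\eta_t^2\|\xi_t\|^2=o\Big(\big(\textstyle\sum_{t>n}\eta_t^2\big)^{1/2}\Big)$$

on the event of convergence. This follows from the Cauchy–Schwarz inequality, since $\sum\eta_t^2\|\xi_t\|^4<\infty$ almost surely on that event. The finitely many steps outside a neighborhood of $\bar Z$ are absorbed in that theorem's remainder term. ∎

### 6.2. Proof for Property 1

Take $m=0$. The first variation of (1) at $Z^*$ is

$$dz=-\sum_{k>l}\mu_kh_k-\sum_{i\le l}\sum_{k=1}^d\Delta_{ki}h_ih_k.$$

All moments that are odd in some coordinate vanish. This gives the first two blocks in (4). For $i<j\le l<k$ it also gives

$$dS_{ij}=c_{ij}(\Delta_{ij}+\Delta_{ji}),\qquad dS_{ki}=c_{ki}\Delta_{ki}.$$

The $j$th column of (3) is $\dot\gamma_j=S\gamma_j-\sum_{i\le j}\gamma_i(\gamma_i^\top S\gamma_j)$, and

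$$d(\gamma_i^\top S\gamma_j)=dS_{ij}+\sigma_j\Delta_{ji}+\sigma_i\Delta_{ij}.$$

Taking coordinates, we obtain

$$\dot\Delta_{kj}=\begin{cases}dS_{kj}+(\sigma_k-\sigma_j)\Delta_{kj},&k>j,\\-2\sigma_j\Delta_{jj},&k=j,\\-\sigma_j(\Delta_{kj}+\Delta_{jk}),&k<j.\end{cases}$$

These are the remaining blocks. ∎

**Checking the noise condition** At $Z^*$, the noise in the entry $(k,j)$ of $\Gamma$ is $w(z)h_kh_j$ for $k>j$, and zero otherwise. It is nondegenerate for all the laws that we use. Hence it excites every unstable scalar block $\Delta_{ki}$.

In a block $J_{ij}$ the noise points along $(1,0)^\top$. This is not an eigenvector, because $\sigma_j>0$. If $J_{ij}$ is unstable, the noise therefore has a nonzero unstable component. By continuity, Lemma 1(c) applies whenever a block of either kind has an eigenvalue with positive real part.

### 6.3. Proof for Theorem 1

**Step 1: Orthonormal equilibria.** Let $(\mu,\Gamma)$ be an equilibrium with $\Gamma^\top\Gamma=I$, and put $\nu=m-\mu$. The density of $v$ is proportional to $e^{f(v)}$ times the $N(0,\Sigma)$ density, where $f(v)=\nu^\top\Sigma^{-1}v$. The weight is even in $v$. Hence $\mathrm E[w(z)v]=0$ implies

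$$\mathrm E_{N(0,\Sigma)}[w(z)f\sinh f]=0,$$

which forces $\nu=0$.

Multiplying $\dot\Gamma=0$ by $\Gamma^\top$ shows that the symmetric matrix $\Gamma^\top S\Gamma$ is triangular, and so diagonal. Thus each $\gamma_j$ is an eigenvector of $S\succ0$. Gaussian integration by parts gives

$$S\Sigma^{-1}=\mathrm E[w(z)]\,I+\mathrm E[w'(z)vv^\top](I-\Gamma\Gamma^\top).$$

Consequently $\Sigma^{-1}\gamma_j=\mathrm E[w(z)]S^{-1}\gamma_j$, and each $\gamma_j$ is an eigenvector of $\Sigma$. There are only finitely many such equilibria. Changing the sign of a column is a symmetry of (2), so we may ignore signs.

**Step 2: The blocks.** At any of these equilibria, relabel the coordinates so that $\gamma_j=e_j$. Independence and integration by parts give, for distinct $i,j\le l<k$,

$$\sigma_i=\kappa\lambda_i,\qquad c_{ij}=-\lambda_i\lambda_j\,\mathrm Ew'(z),\qquad c_{ki}=\lambda_ic_k,\qquad\sigma_k=\lambda_k(\kappa-c_k).$$

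It follows that

$$c_k-\kappa=-\frac{\sigma_k}{\lambda_k},\qquad\sigma_k-\sigma_i+c_{ki}=\sigma_k\Big(1-\frac{\lambda_i}{\lambda_k}\Big),\qquad\det J_{ij}=\kappa^2\lambda_j(\lambda_i-\lambda_j).\tag{9}$$

If the columns are not the leading eigenvectors in decreasing order, then some $\Delta_{ki}$ block is positive or some $\det J_{ij}$ is negative. Lemma 1(c) excludes convergence to such an equilibrium.

At $Z^*$, all scalar blocks are negative, all determinants are positive, and

$$\operatorname{tr}J_{ij}=\kappa\lambda_i(b\lambda_j-1).\tag{10}$$

If $b\lambda_2<1$, every trace is negative. A small sublevel set of a quadratic Lyapunov function is then a trapping region in the basin of $Z^*$, and Lemma 1(a),(b) proves part (a).

If $b\lambda_2>1$, then $J_{12}$ is unstable, and $Z^*$ is excluded as well. By Lemma 1(a), an orthonormal limit is almost surely an equilibrium. This proves part (b). ∎

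### 6.4. Proof for Theorem 4

Let $w=w_1$, $M=A-\Gamma\Gamma^\top$ and $\nu=m-\mu$. On a compact subset of $\Omega$, a power $w^p$ with $p>1$ close to one, times any polynomial, is uniformly integrable against $G$. So Lemma 1 applies with $U=\Omega$.

Completing the square gives

$$\dot\mu=\kappa g,\qquad S=\kappa\{(\beta M)^{-1}+gg^\top\},\qquad g=(\beta M)^{-1}\Sigma^{-1}\nu,\tag{11}$$

where now $\kappa=\mathrm Ew(z)>0$ depends on the state. When $\nu=0$, it equals $\det(\beta\Sigma M)^{-1/2}$. The function $N=\nu^\top\Sigma^{-1}\nu$ satisfies

$$\dot N=-2\kappa\beta\,g^\top Mg\le-cN\tag{12}$$

on compact subsets of $\Omega$.

Put $B=A^{-1}$ and $G_k=\Gamma^\top B^k\Gamma$ for $k=0,1,2$. Let $P$ be the orthogonal projection onto $\operatorname{Im}\Gamma$. We use the logarithm of the classical generalized Rayleigh quotient,

$$V=\log\det G_0-\log\det G_1.$$

It depends only on $P$, so the $\mathcal{UT}$ term in (3) does not contribute to $\dot V$.

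On $\Omega$ we have $0\prec G_1\prec I$ and $M^{-1}\Gamma=B\Gamma D$, where $D=(I-G_1)^{-1}$. Since $D$ commutes with $G_1$,

$$\begin{aligned}\dot V&=\frac{2\kappa}\beta\operatorname{tr}\big(G_0^{-1}G_1D-G_1^{-1}G_2D\big)+O(\|\nu\|^2)\\&=-\frac{2\kappa}\beta\operatorname{tr}\big(DG_1^{-1}\,\Gamma^\top B(I-P)B\Gamma\big)+O(\|\nu\|^2).\end{aligned}$$

The matrix $DG_1^{-1}$ is positive definite. Hence, on compact subsets of $\Omega$,

$$\dot V\le-c\|(I-P)BP\|^2+C\|\nu\|^2.\tag{13}$$

By (12) and Lemma 1(a), the limit set lies in $\{\nu=0\}$. There $V$ strictly decreases unless $\operatorname{Im}\Gamma$ is invariant under $B$, in which case $\operatorname{Im}\Gamma$ stays fixed.

The matrix $B$ has the same eigenvectors as $\Sigma$, with simple eigenvalues in the same order. So it has finitely many invariant subspaces. A second application of Lemma 1(a), together with connectedness, finishes the proof. ∎

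### 6.5. Reduction to Three Variables

Consider the states in $\Omega$ with $\mu=m$, $\gamma_j=e_j$ for $j\ge3$, and

$$\gamma_1=\cos\theta\,e_1+\sin\theta\,e_2,\qquad\gamma_2=s\gamma_1+r\gamma_1^\perp,\qquad r>0,$$

where $\gamma_1^\perp=-\sin\theta\,e_1+\cos\theta\,e_2$. They form a manifold $\mathcal M$. It is invariant, because $S$ is block diagonal there by (11), and because

$$\frac d{d\tau}\|\gamma_1\|^2=2(\gamma_1^\top S\gamma_1)(1-\|\gamma_1\|^2).\tag{14}$$

Put $a=1+1/(\beta\lambda_2)$ and $\delta=1/(\beta\lambda_2)-1/(\beta\lambda_1)$. In the basis $(\gamma_1,\gamma_1^\perp)$, the leading block of $A$ has entries

$$A_{11}=a-\delta\cos^2\theta,\qquad A_{22}=a-\delta\sin^2\theta,\qquad A_{12}=\delta\sin\theta\cos\theta.$$

Let $M_2$ be the corresponding block of $M$. Divide the vector field by the positive factor $\kappa/(\beta\det M_2)$. This preserves orbits and replaces the leading block of $S$ by

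$$\operatorname{adj}M_2=\begin{pmatrix}A_{22}-r^2&sr-A_{12}\\sr-A_{12}&A_{11}-1-s^2\end{pmatrix}.$$

Substitution in (3) gives, in the rescaled time,

$$\dot\theta=sr-A_{12},\qquad\dot s=s(r^2-q)-rA_{12},\qquad\dot r=r(A_{11}-1-s^2-q),\tag{15}$$

where $q=A_{22}s^2-2A_{12}sr+(A_{11}-1)r^2$. The condition $M_2\succ0$ becomes

$$\det M_2=(A_{11}-1)A_{22}-A_{12}^2-q>0.$$

With $y=r^2$ and $\chi=s/r$, system (15) reads

$$\begin{aligned}\dot\theta&=y\chi-A_{12},\\\dot\chi&=\chi\{y(1+\chi^2)+1-A_{11}\}-A_{12},\\\dot y&=2y\{(A_{11}-1)(1-y)-(1+A_{22})y\chi^2+2A_{12}y\chi\}.\end{aligned}\tag{16}$$

### 6.6. Proof for Theorem 2

By (9) and (10), the eigenvalues of $J_{12}$ cross the imaginary axis transversally at $\beta=1/\lambda_2$, with the stated frequency. All other blocks remain stable. The critical eigenspace is tangent to $\mathcal M$, so we may compute the center manifold within (16). The linearization of (16) in $(\theta,\chi)$ has trace $2-a$.

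**Step 1: The cubic terms.** At the threshold, $a=2$. Put

$$\zeta=1-\delta=\lambda_2/\lambda_1,\qquad\omega_0=\sqrt{\delta\zeta},\qquad n=y-1.$$

The system is symmetric under $(\theta,\chi)\mapsto(-\theta,-\chi)$, and $n$ is of second order on the center manifold. Keeping cubic terms in the first two equations and quadratic terms in the third, we get

$$\begin{aligned}\dot\theta&=\chi-\delta\theta+f,\qquad f=n\chi+\tfrac23\delta\theta^3,\\\dot\chi&=\delta(\chi-\theta)+f+\chi^3-\delta\theta^2\chi,\\\dot n&=-2\zeta n-6\chi^2+4\delta\theta\chi.\end{aligned}$$

The solutions of the linear planar system are

$$\chi=\varrho\sqrt\delta\cos\psi,\qquad\theta=\varrho(\sqrt\delta\cos\psi+\sqrt\zeta\sin\psi),\qquad\dot\psi=\omega_0,$$

and $\theta$ has amplitude $\varrho$. Solving the third equation along them gives the quadratic part of the center manifold:

$$n=\varrho^2\Big\{\frac{2\delta^2-3\delta}{2\zeta}-\frac{3\delta}2\cos2\psi-\frac{\delta\omega_0}{2\zeta}\sin2\psi\Big\}.$$

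**Step 2: The Hopf coefficient.** Let $p=\chi-\delta\theta$ and $H=(p^2+\omega_0^2\theta^2)/2=\omega_0^2\varrho^2/2$. To fourth order,

$$\dot H=\zeta n\chi^2+p\chi^3-\delta\theta^2\chi p+\tfrac23\delta\zeta\,\theta^3\chi.$$

The averages over $\psi$ of these four terms, divided by $\delta^2\varrho^4$, are

$$-\frac{2+7\zeta}8,\qquad\frac{3\zeta}8,\qquad-\frac\zeta8,\qquad\frac\zeta4.$$

Their sum is $-(2+3\zeta)/8<0$. The reduced planar system has no quadratic terms, so this average gives the cubic coefficient of its normal form. Restoring the parameter, we obtain to leading order

$$\frac{d}{d\tau}\varrho^2=(2-a)\varrho^2-\frac{\delta(2+3\zeta)}{4\zeta}\varrho^4.$$

The Hopf theorem [16, Chapters 3 and 5] now gives a hyperbolic attracting cycle for small $2-a>0$. Its amplitude satisfies $\varrho^2\sim4\zeta(2-a)/\{\delta(2+3\zeta)\}$. Since $2-a\sim\beta\lambda_2-1$, this is (6).

**Step 3: Capture.** By the same theorem and the reduction principle, the full flow is locally topologically equivalent to the supercritical normal form times a contraction. Hence $Z^*$ is interior to a trapping region whose compact invariant subsets lie in the disc bounded by the cycle. Every point of this disc except $Z^*$ is attracted to the cycle.

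On the event of staying in the region, Lemma 1(a) shows that the limit set is the cycle or $\{Z^*\}$. Theorem 1(b) excludes the latter, and Lemma 1(b) proves capture. ∎

### 6.7. Proof for Theorem 3

Here $4/3<a<2$. We first study (15) with $\delta=0$, then perturb it, and finally return to the full algorithm.

**Step 1: Equal variances.** For $\delta=0$, put $x=s^2$ and $y=r^2$. Then $q=ax+(a-1)y$ and $\dot\theta=sr$, while

$$\dot x=2x\{(2-a)y-ax\},\qquad\dot y=2y\{a-1-(a+1)x-(a-1)y\}.\tag{17}$$

This is a Lotka–Volterra predator–prey system. Its positive equilibrium is

$$x_*=\tfrac12(2-a)(a-1),\qquad y_*=\tfrac12a(a-1),$$

and the Jacobian there has negative trace and positive determinant. Volterra's function

$$\Phi=(a+1)(x-x_*\log x)+(2-a)(y-y_*\log y)$$

is proper on the open quadrant and satisfies

$$\dot\Phi=-2a(a+1)(x-x_*)^2-2(2-a)(a-1)(y-y_*)^2.$$

Thus (15) has two hyperbolic attracting cycles $O_\pm$, given by $(s,r)=(\pm\sqrt{x_*},\sqrt{y_*})$. They attract all points with $r>0$ and $\pm s>0$.

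**Step 2: A trapping region in $\mathcal M$.** Still with $\delta=0$, we have $\det M_2=a(a-1)-q$ and $\dot q/2=xy+(a-1)^2y-q^2$. On the boundary $q=a(a-1)$, write $x=(a-1)(1-u)$ and $y=au$ with $0\le u\le1$. Then

$$\dot q/2=a(a-1)\{u(a-u)-a(a-1)\}<0,$$

because $u(a-u)\le a^2/4$ and $a>4/3$. Hence $\dot q<0$ on $q=q_0$, for some $q_0$ with $a-1<q_0<a(a-1)$ as close to the upper end as we wish.

Next choose $\alpha>(a+1)^2/\{4a(a-1)\}$. By (17),

$$\tfrac12\frac d{d\tau}(\log y-\alpha x)=\{a-1-(a+1)x+\alpha ax^2\}-y\{a-1+\alpha(2-a)x\}.$$

The first bracket has a positive lower bound. So the derivative is positive for bounded $x$ and small $y$.

For large $C_0$, the vector field therefore points strictly into the compact set

$$R=\{(\theta,s,r):\ as^2+(a-1)r^2\le q_0,\ \ \log r^2-\alpha s^2\ge-C_0,\ \ r>0\},$$

where $\theta$ ranges over the circle. The interior of $R$ contains $Z^*$ and $O_\pm$. For small $\delta>0$, the same set remains in $\Omega$, and the field still points strictly inward.

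**Step 3: Limit sets for a small gap.** Fix a small $\epsilon>0$. For small enough $\delta$, the cycles $O_\pm$ persist, $\dot\theta$ keeps its sign on each, and they attract the compact set $R\cap\{|s|\ge\epsilon\}$.

Let $\mathcal L\subset R$ be a limit set with the properties in Lemma 1(a). Either it equals one of these cycles, or it lies in $\{|s|<\epsilon\}$. Suppose the latter. Below, $o(1)$ denotes a quantity that is uniformly small when $\epsilon$ and $\delta$ are small.

At a maximum or minimum of $y$ on $\mathcal L$, invariance gives $\dot y=0$. By (16), $r=1+o(1)$ throughout $\mathcal L$. Put $p=sr-A_{12}=\dot\theta$. From (15),

$$\dot p=(2-a)p-(a-1)A_{12}+o(1)(|p|+|A_{12}|).$$

Consider the function

$$E=\tfrac12p^2-pA_{12}+\tfrac12(a-1)\delta\sin^2\theta.$$

Since $\dot A_{12}=\delta p\cos2\theta$, its derivative is

$$\dot E=(2-a)(p^2-pA_{12})+(a-1)A_{12}^2+o(1)(p^2+A_{12}^2).$$

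The quadratic form is positive definite for $6/5<a<2$. We may therefore fix $\epsilon$, and then bound $\delta$, so that $\dot E>0$ on $\mathcal L$ unless $p=A_{12}=0$.

At the exceptional points, $s=0$ and $\theta$ is a multiple of $\pi/2$. These conditions define four invariant half-lines, on which $\dot r=(A_{11}-1)r(1-r^2)$. The only nonempty compact invariant subset of each half-line is $\{r=1\}$. Applying Lemma 1(a) to $-E$, we conclude that $\mathcal L$ is a single orthonormal equilibrium.

All these restrictions on $\delta$ depend only on $a$. This defines $\delta_0$.

**Step 4: A trapping region in the full space.** Near $R$, write $\operatorname{Im}\Gamma$ as the graph of a $(d-2)\times2$ matrix $X$ over $\operatorname{span}(e_1,e_2)$. Let $V_*$ be the value of $V$ at $X=0$. Expansion of the determinants gives

$$V-V_*=\sum_{k>2,\ i\le2}\Big(1-\frac{B_{kk}}{B_{ii}}\Big)X_{ki}^2+O(\|X\|^4).$$

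Thus both $V-V_*$ and $\|(I-P)BP\|^2$ are comparable to $\|X\|^2$. For $d=2$ these terms are absent.

By (12), (13) and (14), a large constant $C_1$ makes

$$W=V-V_*+(\|\gamma_1\|^2-1)^2+C_1N$$

satisfy $\dot W\le-cW$ near $R$. Moreover, $W$ is comparable to the squared distance from $\mathcal M$. In particular, $O_\pm$ are hyperbolic attractors in the full space.

Extend the coordinates $(\theta,s,r)$ by projecting both columns onto $\operatorname{span}(e_1,e_2)$ and normalizing the first. For small $\rho>0$, the set

$$T=\{(\theta,s,r)\in R,\ W\le\rho\}$$

is a compact subset of $\Omega$, and the field points strictly inward on each of its faces. It is a trapping region with $Z^*$ in its interior. All its compact invariant subsets have $W=0$ and so lie in $R$.

On the event of staying in $T$, Step 3 shows that the limit set is $O_+$, $O_-$ or an orthonormal equilibrium. Theorem 1(b) excludes the last case. Lemma 1(b) proves capture.

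**Step 5: The speed of rotation.** The symmetry

$$(\mu-m,\ \Gamma)\mapsto\big(Q(\mu-m),\ Q\Gamma\operatorname{diag}(1,-1)\big),\qquad Q=\operatorname{diag}(1,-1,1,\dots,1),$$

fixes $Z^*$, preserves the law of the algorithm and exchanges $O_+$ with $O_-$. So the two cycles are equally likely from $Z^*$. They also have the same period in the original time, which we call $2\pi/\omega$.

By Lemma 1(a), the increment of $\theta$ over a window of this length tends to $\pm2\pi$ on the event of capture by $O_\pm$. Summing over windows and using $\tau\sim\log t$ gives $\theta_t/\log t\to\pm\omega$.

Finally, at $\delta=0$ the cycles have $\det M_2=y_*$. Therefore

$$\kappa=\frac{\kappa_0}{\beta\lambda_2\sqrt{y_*}},\qquad\omega=\frac{\kappa}{\beta y_*}\sqrt{x_*y_*},\qquad\|\gamma_2\|^2=x_*+y_*,\qquad\cos^2\angle(\gamma_1,\gamma_2)=\frac{x_*}{x_*+y_*}.$$

Substituting $a=1+1/(\beta\lambda_2)$ and using continuity of the cycles in $\delta$ yields (7). ∎

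### 6.8. Proofs for Corollaries 1 and 2

**Corollary 1** Conditioning on the cube preserves the reflection symmetries. As $L\to\infty$, dominated convergence shows that the averaged vector field converges to the Gaussian one in $C^1$ on compact subsets of $\Omega$. For large $L$, the inequality $\operatorname{tr}J_{12}>0$ therefore persists, and Lemma 1(c) excludes convergence to $Z^*$.

The hyperbolic attracting cycle also persists, together with a trapping region inside its basin. Lemma 1(a),(b) gives capture from the interior of that region. ∎

**Corollary 2** The contaminated law has the reflection symmetries, so Property 1 applies. The outliers have $v_i=0$ for $i\le l$. Hence $J_{12}$ is $1-\varepsilon$ times its Gaussian value, and it is unstable if $\beta\lambda_2>1$.

Now let $\beta\lambda_2\le1$. For the Gaussian part, $\sigma_d=\kappa_0\lambda_d/(1+\beta\lambda_d)$ with $\kappa_0\le1$. The outliers add $2\varepsilon/(\mathrm e\beta)$ to $\sigma_d$ and nothing to $\sigma_l$ or $c_{dl}$. By (9), the block of $\Delta_{dl}$ equals

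$$\frac{2\varepsilon}{\mathrm e\beta}-(1-\varepsilon)\frac{\kappa_0(\lambda_l-\lambda_d)}{1+\beta\lambda_d}\;>\;\frac{2\varepsilon\lambda_2}{\mathrm e}-(1-\varepsilon)\lambda_l\;\ge\;0.$$

In both cases Lemma 1(c) applies. ∎
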